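# Prescribing the Horizons, Input Penalties and Iteration Counts That Destabilize Time-Distributed Linear MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-distributed Optimization (TDO) implements Model Predictive Control (MPC) with a fixed number of warm-started solver iterations per sample. For the projected gradient method, Liao-McPherson et al. derived an iteration bound $\ell^*$ that is sufficient for stability. Among the guidelines they drew from it are to shorten the horizon and, for stable plants, to raise the input penalty. In this paper, it is shown that the true stability region need not follow either guideline. On any bounded range of horizons $N\ge2$ and penalties, one may prescribe finitely many penalty intervals, each attached to a horizon and an iteration count. A stable single-input plant is constructed whose closed loop is unstable on these intervals and locally exponentially stable for all other settings in the range, apart from arbitrarily short margins at the interval ends. Its Hessian condition numbers are arbitrarily close to one, and $\ell^*<6L+8$, where $L$ is the largest prescribed count. An analogous result holds for the accelerated method. Further, for stable single-input plants, a necessary and sufficient condition is given for local stability to survive uniformly small changes of the cost spectrum.

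## I. Introduction

Model Predictive Control (MPC) computes each input from an Optimal Control Problem (OCP) posed at the current state. When the OCP cannot be solved within one sampling period, one can run $\ell$ solver iterations, apply the resulting input, and resume from the same estimate at the next sample. This is known as Time-distributed Optimization (TDO) [2]. The solver then acts as a dynamic compensator, and the loop may be unstable even though exact MPC is stabilizing.

Under regularity assumptions, stability holds when enough iterations are performed [2] or sampling is fast enough [3], [4]. For input constrained linear MPC, Liao-McPherson, Skibik, Leung, Kolmanovsky and Nicotra [1] obtained computable iteration bounds for the projected gradient method (PGM) and its accelerated variant (APGM). They concluded from these bounds that a shorter horizon and, for stable plants, a larger input penalty help to stabilize the loop. In an example, the number of iterations actually needed followed the trend of the bound.

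Later work added a region of attraction estimate [5] and performance bounds for a scheme that shortens the horizon online [6]. The effect of the weights on conditioning is studied in [7], [8]. These results are sufficient conditions or complexity estimates. They leave open whether the guidelines describe the closed loop itself or only its certificate.

In this paper, we answer this question for the scheme of [1], which has a Riccati terminal cost and an unshifted warm start. We consider stable single-input plants and local stability. There are three contributions.

1. On a bounded range of horizons $N\ge2$ and penalties, we realize any finite pattern of instability in the horizon, penalty and iteration count jointly, up to a tolerance in the penalty. The construction is explicit and uses four states per penalty interval. For the PGM, about two states per interval are necessary in the worst case.
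2. On the same plants, the bounds of [1] are less than $6L+8$ (PGM) and $12L+17$ (APGM), where $L$ is the largest destabilizing count. Hence they cannot be uniformly improved by more than a constant factor. Yet every bound that is monotone as the guidelines suggest is conservative by an unbounded factor.
3. We characterize the designs that remain stable under all uniformly small changes of the cost spectrum.

The analysis draws on several earlier ideas. Reduction to a linear system near the origin is used for ADMM in [9]. Disconnected sets of stabilizing gains are classical, and their components are counted in [10]. Interleaved stable and unstable horizons occur in exactly solved receding horizon games [11]. Here, by contrast, the exact controller is locally the same for every horizon, so the effect is due to the solver alone. The form of the main theorem is inspired by the result of [12] on GMRES. Designing a cost through its return difference goes back to Kalman [13]. We also use the known facts that spectral factorization is continuous at bounded degree [15] and that this continuity degrades as the degree grows [17].

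**Notation:** The open unit disc is $\mathbb D$, its closure is $\overline{\mathbb D}$, and its boundary is $\mathbb T$. We write $\mathbb N=\{1,2,\dots\}$, $e_k$ for the $k$th coordinate vector, and $\operatorname{sr}(A)$ for the spectral radius. The extreme eigenvalues of a symmetric matrix are $\lambda^\pm(\cdot)$, and $\lambda_W^-(Q)=\lambda^-(W^{-1/2}QW^{-1/2})$. The relation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $|f/g|$ is bounded above and away from zero.

## II. Problem Setting

Consider the system $x_{k+1}=Ax_k+Bu_k$ with a scalar input $u_k\in\mathcal U$. At the state $x$, the OCP minimizes

$$f(z,x)=\|\xi_N\|_P^2+\sum_{k=0}^{N-1}\left(\|\xi_k\|_Q^2+r\nu_k^2\right)=z^THz+2z^TGx+x^TWx \tag{1}$$

over $z=(\nu_0,\dots,\nu_{N-1})\in\mathcal U^N$, where $\xi_0=x$ and $\xi_{k+1}=A\xi_k+B\nu_k$.

**Assumption 1.** The matrix $A\in\mathbb R^{n\times n}$ is Schur, $B\ne0$, $Q\succ0$ and $r>0$. The matrix $P$ is the stabilizing solution of the discrete algebraic Riccati equation for $(A,B,Q,r)$.

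**Assumption 2.** The set $\mathcal U$ is a closed interval with the origin in its interior.

Both assumptions are in force throughout. We call $(A,B,Q)$ a *plant* and $(N,\ell,r)$ a *design*. If $\mathcal T^\ell$ denotes $\ell$ solver iterations, the closed loop is

$$z_k=\mathcal T^\ell(z_{k-1},x_k),\qquad x_{k+1}=Ax_k+Be_1^Tz_k. \tag{2}$$

Our goal is to find out which sets of designs can make (2) unstable. Fix $\bar N\ge2$ and $\bar r>0$, and let

$$\mathcal D=\{2,\dots,\bar N\}\times\mathbb N\times(0,\bar r].$$

A *pattern* $\mathcal F\subset\mathcal D$ with $J\ge1$ intervals, and its enlargement by $\tau>0$, are sets of the form

$$\mathcal F=\bigcup_{j=1}^J\{(N_j,\ell_j)\}\times[r_j^-,r_j^+],\qquad \mathcal F_\tau=\bigcup_{j=1}^J\{(N_j,\ell_j)\}\times(r_j^--\tau,\,r_j^++\tau).$$

The pairs $(N_j,\ell_j)$ may repeat, and the intervals may be single points. We write $L=\max_j\ell_j$.

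**Remark 1.** The horizon $N=1$ must be excluded. There $H$ is a scalar, and both solvers are exact after one iteration.

## III. Optimization Strategy

Let $\lambda^\pm=\lambda^\pm(H)$, $\kappa=\lambda^+/\lambda^-$ and $\eta=(\kappa-1)/(\kappa+1)$. Let $\Pi$ be the projection onto $\mathcal U^N$.

### A. The Two Solvers

The PGM iteration is

$$z^{j+1}=\Pi\left[z^j-\nabla_zf(z^j,x)/(\lambda^++\lambda^-)\right].$$

The APGM is Nesterov's scheme [1, Algorithm 1], restarted at each sample. With its auxiliary sequence eliminated, it reads

$$y^j=z^j+\sigma_j(z^j-z^{j-1}),\qquad z^{j+1}=\Pi\left[y^j-\nabla_zf(y^j,x)/(2\lambda^+)\right].$$

Here $\sigma_0=0$ and $t_0=1$. For $j\ge1$, the numbers $t_j\in(0,1]$ and $\sigma_j$ are defined by

$$t_j^2=(1-t_j)t_{j-1}^2+\frac{t_j}{\kappa},\qquad \sigma_j=\frac{t_{j-1}(1-t_{j-1})}{t_j+t_{j-1}^2}. \tag{3}$$

According to [1], the origin of (2) is asymptotically stable for the PGM if $\ell>\ell^*$, and for the APGM if $\ell>\ell_a^*$, where

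$$\ell^*=\frac{\log(1+\zeta\gamma_1\|H^{-1/2}\|)}{\log(1/\eta)},\qquad \ell_a^*=1-\frac{2\log\left(\sqrt\kappa\,(1+\zeta_a\gamma_1)\right)}{\log(1-\kappa^{-1/2})}. \tag{4}$$

The constants are $\gamma_1=\beta/(1-\beta)$ with $\beta^2=1-\lambda_W^-(Q)$, and

$$\zeta=2\|H^{-1/2}GP^{-1/2}\|\,\|W^{1/2}B\|,\qquad \zeta_a=2\|H^{-1/2}GP^{-1/2}\|\,\|W^{1/2}Be_1^TH^{-1/2}\|.$$

### B. Behavior Near the Origin

Near the origin no projection is active. With $S=-H^{-1}G$, we therefore have

$$\mathcal T^\ell(z,x)=E_\ell z+(I-E_\ell)Sx.$$

For the PGM, $E_\ell=(I-2H/(\lambda^++\lambda^-))^\ell$. For the APGM,

$$E_{j+1}=(I-H/\lambda^+)\left(E_j+\sigma_j(E_j-E_{j-1})\right),\qquad E_0=E_{-1}=I. \tag{5}$$

In both cases $E_\ell$ depends continuously on $H$.

**Lemma 1.** *For either solver, $\|E_\ell\|\le(1-1/\kappa)^{\ell/2}$.*

*Proof.* For the PGM, $\|E_\ell\|=\eta^\ell$ and $\eta\le1-1/\kappa$. For the APGM we use a standard energy argument. By (3), $t_j(t_j+t_{j-1}^2)\ge t_{j-1}^2$. Hence $t_j+t_{j-1}^2\ge t_{j-1}$ and $\sigma_j\in[0,1]$.

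Let $m\in[0,1-1/\kappa]$ be an eigenvalue of $I-H/\lambda^+$, and let $c_j$ be the corresponding eigenvalue of $E_j$. Put $V_j=(1-m)c_j^2+m(c_j-c_{j-1})^2$. Substituting (5) gives

$$V_{j+1}=m\left[(1-m)c_j^2+m\sigma_j^2(c_j-c_{j-1})^2\right]\le mV_j.$$

Since $V_0=1-m$, it follows that $c_\ell^2\le m^\ell$. ∎

Write $E=E_\ell$. Near the origin, (2) is the linear system with state $(x_k,z_{k-1})$ and matrix

$$\mathcal M=\begin{bmatrix}A+Be_1^T(I-E)S&Be_1^TE\\(I-E)S&E\end{bmatrix}.$$

A design is *stable* if $\operatorname{sr}(\mathcal M)<1$ and *unstable* if $\operatorname{sr}(\mathcal M)>1$. The origin of (2) is then locally exponentially stable or Lyapunov unstable, respectively. Multiplying $Q$ and $r$ by a common positive factor changes neither $\mathcal M$, $\kappa$, nor the bounds (4).

## IV. Stability Analysis of the Coupled System

In this section, we reduce stability to a scalar equation involving the return difference of the linear quadratic regulator (LQR). We then shape the return difference so that this equation has unstable roots at the prescribed designs.

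### A. Properties of the Return Difference

Let $d_0=(r+B^TPB)^{1/2}$ and $K=d_0^{-2}B^TPA$. Define the *return difference* and the *cost spectrum* by

$$\Delta(w)=d_0\left(1+wK(I-wA)^{-1}B\right)=\sum_{k\ge0}d_kw^k,\qquad \Phi(\theta)=\|Q^{1/2}(I-e^{i\theta}A)^{-1}B\|^2.$$

Since $A$ and $A-BK$ are Schur, $\Delta$ has no poles or zeros in $\overline{\mathbb D}$. The return difference identity [13], [14] states that $|\Delta(e^{i\theta})|^2=r+\Phi(\theta)$. Hence

$$\log\Delta(w)=\frac1{4\pi}\int_{-\pi}^{\pi}\frac{e^{i\theta}+w}{e^{i\theta}-w}\log\left(r+\Phi(\theta)\right)d\theta,\qquad w\in\mathbb D. \tag{6}$$

The following two lemmas are proved in the appendix. The first lets us specify a plant through its spectrum.

**Lemma 2.** *Let $p_1,p_2$ be real polynomials of degree less than $n$ with no zeros in $\overline{\mathbb D}$. There is a plant with $n$ states and spectrum $\Phi=|p_1/p_2|^2$ such that the nonzero eigenvalues of $A$ are the reciprocals of the zeros of $p_2$, $\|B\|\le1$, and, for all $N$ and $r$,*

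$$\frac{(1-\operatorname{sr}(A))\min\Phi}{4n}\,I\preceq Q\preceq P\preceq W\preceq(\max\Phi)\,I.$$

The second is a quantitative form of the continuity of spectral factorization at bounded degree [15].

**Lemma 3.** *Let $\Gamma$ be a real rational function of degree at most $d$ with no poles or zeros in $\overline{\mathbb D}$, and let $\Gamma(0)>0$. If $\left||\Gamma|^2-1\right|\le\delta\le1/2$ on $\mathbb T$, then $|\log\Gamma|\le(4d+1)\delta$ on $\overline{\mathbb D}$.*

### B. The Characteristic Function

Let $T$ be the lower triangular Toeplitz matrix with first column $(d_0,\dots,d_{N-1})$. Define

$$v(w)=(1,w^{-1},\dots,w^{1-N}),\qquad Y(w)=(1-w)E(I-wE)^{-1},$$

$$a=e_1^T(I-Y)T^{-1}v,\qquad b=e_1^TYv,\qquad \chi=a\Delta+b. \tag{7}$$

**Proposition 1.** *We have $H=T^TT$, and $\chi$ is analytic on $\overline{\mathbb D}$. The design is stable if and only if $\chi$ has no zero in $\overline{\mathbb D}$. It is unstable if and only if $\chi$ has a zero in $\mathbb D$.*

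*Proof.* Completing squares with the Riccati equation gives

$$f(z,x)=\|x\|_P^2+d_0^2\sum_{k=0}^{N-1}(\nu_k+K\xi_k)^2=\|x\|_P^2+\|Tz+\mathcal Ox\|^2,$$

where $\mathcal O$ has rows $d_0KA^k$ for $k=0,\dots,N-1$. Thus $H=T^TT$ and $S=-T^{-1}\mathcal O$.

Subtract $Be_1^T$ times the second block row of $I-w\mathcal M$ from the first. The first row becomes $[\,I-wA,\ -Be_1^T\,]$. Taking a Schur complement and using $(I-wE)^{-1}(I-E)=I-Y$, we obtain

$$\frac{\det(I-w\mathcal M)}{\det(I-wA)\det(I-wE)}=1+e_1^T(I-Y)T^{-1}\,w\mathcal O(I-wA)^{-1}B.$$

Entry $k$ of $w\mathcal O(I-wA)^{-1}B$, counted from zero, is $\sum_{j>k}d_jw^{j-k}$. This is also entry $k$ of $\Delta v-Tv$. Since $e_1^Tv=1$, the right side equals $\chi$. The denominator on the left has no zeros in $\overline{\mathbb D}$, by Assumption 1 and Lemma 1. ∎

### C. Construction of the Plant

The construction arranges that, near $w=-1$, the equation $\chi=0$ is approximately $\Delta=-h$. The small *level* $h>0$ identifies the pair $(N,\ell)$. We give $\Phi$ a notch deeper than all the levels with $\ell\le L$, and place one narrow resonance per interval at its bottom. The penalty is too small to change the height of a resonance. It does change the phase of $\Delta$ in the notch, and so rotates the Nyquist circle of the resonance. We choose this circle to cover $-h$ just while the penalty crosses the prescribed interval.

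Fix a solver, a pattern and $\tau$. By scaling, and by decreasing $\tau$ if necessary, we may assume that $\bar r=1$ and $\tau\le1$. It suffices to build a plant for which the penalty $r=\mu^2\rho$ behaves as prescribed for $\rho\in(0,1]$, where $\mu$ is defined below. Dividing $Q$ by $\mu^2$ then gives the required plant.

For small $\epsilon>0$, put

$$\epsilon_N=\epsilon^{1+1/(NL)},\qquad \mu=\epsilon^{L+3/4},\qquad \Lambda=\log(1/\epsilon),\qquad h_{N,\ell}=\begin{cases}2\epsilon_N^\ell&\text{(PGM)},\\4\ell\,\epsilon_N^\ell&\text{(APGM)}.\end{cases}$$

For $N\ge2$ and $\ell\le L$, the exponents $\ell+\ell/(NL)$ lie in $(\ell,\ell+\tfrac12]$ and are pairwise distinct. These levels are therefore $o(\epsilon)$, exceed $\mu\epsilon^{-1/4}$, and are separated from each other by powers of $\epsilon$.

For $j=1,\dots,J$, let $I_j=(r_j^--\tau/2,\,r_j^++\tau/2)$ and

$$\omega_j(\rho)=\arctan\left(j/\sqrt{1+\rho}\right).$$

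This strictly decreasing function maps $I_j$ onto an interval $(\bar\omega_j-\alpha_j,\bar\omega_j+\alpha_j)\subset(0,\pi/2)$. Set

$$\psi_j=(\pi-\bar\omega_j)/2,\qquad g_j=h_{N_j,\ell_j}/\cos\alpha_j.$$

For negative indices, let $\omega_{-j}=-\omega_j$, $\psi_{-j}=-\psi_j$ and $g_{-j}=g_j$. Introduce the variables

$$s=\epsilon^{-2}\,\frac{1+w}{1-w},\qquad y_j=\frac{s-ij\mu}{\mu^2}.$$

Each of them maps $\mathbb D$ onto the open right half-plane. With $m_j(\rho)=\mu\sqrt{1+\rho+j^2}$, define

$$\Omega_j(y)=\frac{y+\Lambda e^{i\psi_j}}{y+\Lambda e^{-i\psi_j}},\qquad \Psi_\rho(s)=\frac{s+\mu\sqrt{1+\rho}}{s+1}\prod_{0<|j|\le J}\frac{y_j+g_j/m_j(\rho)}{y_j+1}\,\Omega_j(y_j). \tag{8}$$

The function $\Psi_\rho$ is real rational of degree at most $4J+1$. Its poles and zeros lie in $\operatorname{Re}s<0$, because $|\psi_j|<\pi/2$. Finally, let

$$p(w)=1-\sum_{N=2}^{\bar N}\epsilon_N(-w)^{N-1},\qquad \Phi=|p\,\Psi_0|^2\ \text{ on }\mathbb T. \tag{9}$$

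For small $\epsilon$, Lemma 2 provides a plant with this spectrum and $n=\bar N+4J+1$ states.

In the estimates that follow, limits are taken as $\epsilon\to0$. They are uniform in $\rho$, in $N\le\bar N$ and in the complex variable. Constants may depend on $\bar N$, $\mathcal F$ and $\tau$.

Let $D_j=\{s:\operatorname{Re}s\ge0,\ |s-ij\mu|\le\epsilon\mu\}$. These sets are disjoint. Outside $D_j$ we have $|y_j|>\epsilon/\mu$, whereas $1$, $\Lambda$ and $g_j/m_j$ are $o(\epsilon/\mu)$. The $j$th factor of the product in (8) therefore tends to one there. Inside $D_j$, the leading factor of (8) is asymptotic to $m_je^{i\omega_j}$. Thus, for $\operatorname{Re}s\ge0$,

$$\Psi_\rho(s)\sim\frac{s+\mu\sqrt{1+\rho}}{s+1}\qquad\text{outside }\textstyle\bigcup_jD_j, \tag{10}$$

$$\Psi_\rho(s)\sim e^{i\omega_j(\rho)}\,\frac{g_j+m_j(\rho)y_j}{1+y_j}\,\Omega_j(y_j)\qquad\text{in }D_j. \tag{11}$$

On $\operatorname{Re}y\ge0$ we have $\Omega_j\asymp1$. Moreover, $\Omega_j\to1$ if $|y|/\Lambda\to\infty$, and $\Omega_j\to e^{2i\psi_j}$ if $|y|/\Lambda\to0$. The fraction in (11) has modulus between $m_j$ and $g_j$. Hence, for some constants $c,C>0$,

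$$c\mu\le|\Psi_\rho(s)|\le C\qquad\text{for }\operatorname{Re}s\ge0. \tag{12}$$

The next lemma identifies the return difference for every penalty in the range.

**Lemma 4.** *Let $r=\mu^2\rho$ with $\rho\in(0,1]$, and let $\tilde e=(-1)^{N-1}e_N$. Then (i) $\Delta(w)\sim\Psi_\rho(s)$ on $\overline{\mathbb D}$, and (ii) $T=I-\epsilon_N\tilde ee_1^T+o(\epsilon_N)$.*

*Proof.* (i) We first show that $|\Psi_\rho|^2\sim r+|\Psi_0|^2$ for imaginary $s$. Outside the sets $D_j$, (10) gives

$$|\Psi_\rho|^2\sim\frac{|s|^2+\mu^2+r}{1+|s|^2},\qquad r+|\Psi_0|^2\sim\frac{(1+r)|s|^2+\mu^2+r}{1+|s|^2},$$

and the claim follows since $r\to0$.

In $D_j$, let $U_\rho$ be the squared modulus of the right side of (11). As $y_j$ is imaginary,

$$U_\rho=U_0+r\,\frac{|y_j\Omega_j(y_j)|^2}{1+|y_j|^2}.$$

If $|y_j|\ge\Lambda^2$, the last fraction tends to one. If $|y_j|\le\Lambda^2$, the fraction is bounded and $r/U_0=O(\mu^2\Lambda^4/g_j^2)\to0$. In both cases $U_\rho\sim U_0+r$, which proves the claim.

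Since $p\to1$, the function $\Gamma=\Delta/(p\Psi_\rho)$ satisfies $|\Gamma|\to1$ on $\mathbb T$. Its degree is at most $2n$, and $\Gamma(0)>0$. Lemma 3 gives $\Gamma\to1$ on $\overline{\mathbb D}$.

(ii) On $\mathbb T$ we have $|s|=\epsilon^{-2}|\cot(\theta/2)|$ and

$$\log|\Delta/p|^2=\log\left(|\Psi_0|^2+r/|p|^2\right).$$

The arc on which $|s|\le1$ has length $O(\epsilon^2)$, and there the logarithm is $O(\Lambda)$ by (12). Elsewhere it is $O(1/|s|+\mu^2)$ by (8). Its $L^1$ norm is therefore $O(\epsilon^2\Lambda)$, and so is each Taylor coefficient of $\log(\Delta/p)$.

Hence $d_0,\dots,d_{\bar N-1}$ agree with the coefficients of $p$ up to $O(\epsilon^2\Lambda)$. Both $\epsilon^2\Lambda$ and the numbers $\epsilon_{N'}$ with $N'<N$ are $o(\epsilon_N)$, which proves (ii). ∎

### D. Properties of the Optimizer

We now verify that the solver produces the intended levels.

**Lemma 5.** *For the plant (9) and the penalties of Lemma 4, $\kappa-1\sim2\epsilon_N$. On the annulus $1/2\le|w|\le1$:*

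*(i) $a\to1$, uniformly in $\ell$;*

*(ii) $b=o(\mu)$, uniformly in $\ell>L$;*

*(iii) for $\ell\le L$, $b=O(h_{N,\ell})$, and $b\sim h_{N,\ell}$ if in addition $w\to-1$.*

*Proof.* Let $\Sigma=e_1\tilde e^T+\tilde ee_1^T$. Lemma 4 gives $H=I-\epsilon_N\Sigma+o(\epsilon_N)$. Hence $\lambda^\pm=1\pm\epsilon_N+o(\epsilon_N)$, which gives the estimate for $\kappa$. We claim that, for each fixed $\ell$,

$$E_\ell=\epsilon_N^\ell\left(q_\ell(\Sigma)+o(1)\right), \tag{13}$$

where $q_\ell$ is a polynomial with $q_\ell(1)=1$ for the PGM and $q_\ell(1)=2\ell$ for the APGM.

For the PGM, take $q_\ell(x)=x^\ell$. For the APGM, $I-H/\lambda^+=\epsilon_N(I+\Sigma+o(1))$. Equation (3) gives $t_j\ge1/\kappa$ and

$$(1-t_j)(t_j+t_{j-1}^2)=t_j(1-1/\kappa).$$

Hence $1-t_j\sim\epsilon_N$ for $j\ge1$. It follows that $\sigma_j\sim\epsilon_N/2$ for $j\ge2$, while $\sigma_0=\sigma_1=0$. Induction in (5) yields (13) with

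$$q_1=1+x,\qquad q_2=(1+x)^2,\qquad q_{j+1}=(1+x)(q_j-q_{j-1}/2)\quad(j\ge2).$$

At $x=1$ this recursion gives $q_\ell(1)=2\ell$.

Lemma 1 gives $E\to0$ uniformly in $\ell$. Together with $T\to I$, this proves (i). For $\ell>L$ we have $\|E_\ell\|=O(\epsilon^{L+1})$, by (13) if $\ell<2L+2$ and by Lemma 1 otherwise. This proves (ii). Finally, $e_1^T\Sigma^kv(-1)=1$ for every $k\ge0$, so $e_1^Tq_\ell(\Sigma)v(-1)=q_\ell(1)$. Substituting (13) into (7) proves (iii). ∎

### E. Stability of the Interconnection

We can now prove the main result.

**Theorem 1.** *Let $\mathcal T^\ell$ be either the PGM or the APGM. Let $\mathcal F\subset\mathcal D$ be a pattern with $J$ intervals and largest iteration count $L$, and let $\tau>0$. There is a Schur stable single-input plant with $\bar N+4J+1$ states such that:*

*(i) every design in $\mathcal F$ is unstable;*

*(ii) every design in $\mathcal D\setminus\mathcal F_\tau$ is stable;*

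*(iii) throughout $\mathcal D$, we have $\kappa<1+\tau$, $\ell^*<6L+8$ and $\ell_a^*<12L+17$.*

*Proof.* We show that the plant of Section IV-C has these properties for all sufficiently small $\epsilon$.

(i) Suppose the claim fails along a sequence $\epsilon\to0$. After passing to a subsequence, the offending designs have $(N,\ell)=(N_j,\ell_j)$ for a fixed $j$, and $\rho\to\rho^*\in[r_j^-,r_j^+]$. Put $h=h_{N_j,\ell_j}$ and regard $\chi$ as a function of $y=y_j$. By (11), Lemmas 4 and 5, and $e^{2i\psi_j}=-e^{-i\bar\omega_j}$,

$$\frac{\chi}{h}\to1-\frac{e^{i(\omega_j(\rho^*)-\bar\omega_j)}}{(1+y)\cos\alpha_j}$$

locally uniformly on $\operatorname{Re}y>0$. The limit vanishes at

$$y^*=-1+\frac{e^{i(\omega_j(\rho^*)-\bar\omega_j)}}{\cos\alpha_j}. \tag{14}$$

Since $\rho^*\in I_j$, we have $|\omega_j(\rho^*)-\bar\omega_j|<\alpha_j$, and so $\operatorname{Re}y^*>0$. By Hurwitz's theorem, $\chi$ eventually has a zero in $\mathbb D$. Proposition 1 then shows that the design is unstable, a contradiction.

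(ii) On $|w|=1/2$, (10) and Lemmas 4 and 5 give $\chi\to1$ uniformly over all designs. By the maximum principle, $\chi$ has no zero in $|w|\le1/2$ for small $\epsilon$.

Suppose that, along a sequence $\epsilon\to0$, some design outside $\mathcal F_\tau$ has a zero $w$ with $1/2\le|w|\le1$. Then $\Psi_\rho(s)=-(1+o(1))\,b(w)$. By (12) and Lemma 5(ii), eventually $\ell\le L$. Pass to a subsequence on which $(N,\ell)$ is fixed and $\rho\to\rho^*$, and put $h=h_{N,\ell}$.

Now $\Psi_\rho(s)=O(h)$. This forces $s\to0$, by (10) and the definition of the sets $D_j$. Hence $w\to-1$, and Lemma 5(iii) gives

$$\Psi_\rho(s)/h\to-1. \tag{15}$$

If $s$ lies outside all the $D_j$ along a subsequence, then (10) and (15) give $(s+\mu\sqrt{1+\rho})/h\to-1$. This is impossible because $\operatorname{Re}s\ge0$.

We may therefore assume that $s\in D_j$ for a fixed $j$. Since zeros occur in conjugate pairs, we may take $j>0$. As $m_j=o(h)$, (11) and (15) give

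$$e^{i\omega_j(\rho)}\,\frac{g_j}{h}\,\frac{\Omega_j(y_j)}{1+y_j}\to-1. \tag{16}$$

In particular, $|1+y_j|\asymp g_j/h$. Because distinct levels are separated by powers of $\epsilon$, there are three cases.

- If $g_j/h\to0$, we contradict $|1+y_j|\ge1$.
- If $g_j/h\to\infty$, then $|y_j|/\Lambda\to\infty$ and $\Omega_j\to1$. The argument of the left side of (16) is then at most $\arctan J+\pi/2+o(1)$ in absolute value. This contradicts (16).
- Otherwise $(N,\ell)=(N_j,\ell_j)$ and $y_j$ is bounded. Then $\Omega_j\to e^{2i\psi_j}$, and (16) shows that $y_j$ tends to the point (14). Since $\operatorname{Re}y_j\ge0$, we obtain $|\omega_j(\rho^*)-\bar\omega_j|\le\alpha_j$. Thus $\rho^*$ lies in the closure of $I_j$, and the designs eventually belong to $\mathcal F_\tau$, contrary to assumption.

Hence $\chi$ has no zero in $\overline{\mathbb D}$, and Proposition 1 gives stability.

(iii) By Lemma 5, $\kappa\to1$. Both $\eta$ and $1-\kappa^{-1/2}$ are asymptotic to $\epsilon_N$, so they are eventually smaller than $\epsilon$.

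Every pole $s$ in (8) is bounded and satisfies $\operatorname{Re}s\le-\mu^2$ for small $\epsilon$. It corresponds to the eigenvalue $(\epsilon^2s+1)/(\epsilon^2s-1)$ of $A$. Hence $1-\operatorname{sr}(A)\ge\epsilon^2\mu^2$ for small $\epsilon$. With $q=\epsilon^2\mu^4=\epsilon^{4L+5}$, Lemma 2 and (12) give constants $c',C'>0$ such that

$$c'qI\preceq Q\preceq P\preceq W\preceq C'I.$$

It follows that $\gamma_1\le2/\lambda_W^-(Q)=O(q^{-1})$. Since $G^TH^{-1}G=W-P$ and $\|B\|\le1$, we also have $\zeta=O(q^{-1/2})$. Therefore

$$\zeta_a\gamma_1\le\zeta\gamma_1\|H^{-1/2}\|=O\left(\epsilon^{-(6L+15/2)}\right).$$

Substituting into (4) gives $\ell^*\le6L+15/2+o(1)$ and $\ell_a^*\le12L+16+o(1)$. ∎

On a finite grid of penalties, the tolerance disappears.

**Corollary 1.** *Let $\mathcal R$ be a finite set of positive penalties, and let $\vartheta:\{2,\dots,\bar N\}\times\mathcal R\to\mathbb N$ be any function. For either solver, there is a plant for which a design $(N,\ell,r)$ on this grid is stable if and only if $\ell\ge\vartheta(N,r)$.*

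*Proof.* Let $\mathcal F$ consist of the grid designs with $\ell<\vartheta(N,r)$. If there are none, use a single design whose penalty is not in $\mathcal R$. Apply Theorem 1 with $\tau$ smaller than the distance between any two distinct penalties involved. ∎

Call a function $\ell^\dagger$ of the plant, $N$ and $r$ a *valid bound* if every design with $\ell>\ell^\dagger$ is stable.

**Corollary 2.** *Let $\ell^\dagger$ be a valid bound for one of the solvers, and let $L\in\mathbb N$.*

*(i) On some problem, $\ell^\dagger\ge L>(\ell^*-8)/6$ for the PGM, or $\ell^\dagger\ge L>(\ell_a^*-17)/12$ for the APGM.*

*(ii) Suppose that $\ell^\dagger$ is nondecreasing in $N$, or that it is nonincreasing in $r$. Then $\ell^\dagger\ge L$ on some problem for which every $\ell\ge1$ is stable.*

*Proof.* Take $\bar N=3$, $\bar r=1$, $\tau=1/2$ and $\mathcal F=\{(2,L,1)\}$. At $(N,r)=(2,1)$, validity requires $\ell^\dagger\ge L$, and Theorem 1(iii) gives (i). Monotonicity carries this inequality to $(3,1)$ or to $(2,1/2)$, where every count is stable. ∎

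The linear growth of the order in Theorem 1 cannot be avoided. The proof counts boundary crossings, as in [10].

**Proposition 2.** *Use the PGM with $N=2$ and a fixed $r$. If $\ell=4,8,\dots,4J$ are unstable and $\ell=2,6,\dots,4J+2$ are stable, then $n\ge2J-1$.*

*Proof.* The eigenvalues of $E_1$ are $\pm\eta$. For even $\ell$ we therefore have $E=tI$ with $t=\eta^\ell$, and (7) becomes

$$(1-tw)\chi(w)=(1-t)\Delta(w)/d_0+t(1-w). \tag{17}$$

Treat $t$ as a continuous parameter. By continuity of the roots, the $2J$ changes of stability give $2J$ distinct values of $t\in(0,1)$ for which (17) has a zero $e^{i\theta}$ with $\theta\in(0,\pi]$. At such a zero, $(1-w)/\Delta(w)$ is real, and its value determines $t$.

The function $(1-w)/\Delta(w)$ is nonconstant and analytic on $\overline{\mathbb D}$. Its imaginary part on $\mathbb T$ is thus a nonzero sine polynomial of degree at most $n+1$, divided by a positive function. It has at most $n+1$ zeros in $(0,\pi]$. Hence $2J\le n+1$. ∎

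### F. Stability Under Small Changes of the Spectrum

The construction above works through the phase of $\Delta$. We now determine, for an arbitrary plant satisfying Assumption 1, when stability is insensitive to that phase. Call $\theta\in[0,\pi]$ a *crossover* of a design if $|a\Delta|=|b|$ at $e^{i\theta}$. In the next theorem the controller is always computed from the perturbed plant, so there is no model mismatch.

**Theorem 2.** *Fix a solver, a design and a plant with spectrum $\Phi$. The following are equivalent:*

*(i) For some $\tau>0$, the design is stable for every plant, of any order, whose spectrum is uniformly within $\tau$ of $\Phi$.*

*(ii) On $\mathbb T$ we have $|b|^2<|a|^2(r+\Phi)$, and $a$ has winding number zero about the origin.*

*Moreover, suppose that the design is stable and has a crossover $\theta_0$. Let $\mathcal S$ be a finite set of stable designs with no crossover at $\theta_0$. Then there are plants with spectra arbitrarily close to $\Phi$ for which the design is unstable and all designs in $\mathcal S$ are stable.*

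*Proof.* Formulas (6) and (7), with $H=T^TT$, make sense for any smooth, even, positive $\Phi$. The resulting $\chi$ is analytic in $\mathbb D$ and continuous on $\overline{\mathbb D}$. By (6), $T$ depends continuously on $\log(r+\Phi)\in L^1$, and hence so do $a$ and $b$ on $1/2\le|w|\le1$. Convergence of positive spectra in $C^1$ implies uniform convergence of $\Delta$ and $\chi$.

Assume (ii). Both conditions persist under uniformly small changes of $\Phi$. They imply that $\chi$ has the same winding number as $a\Delta$, which is zero. Proposition 1 gives (i).

We next prove the final claim. At $w=1$ we have $b=0$ and $a=1/d_0$, so $\theta_0>0$. Choose a symmetric neighborhood $\mathcal V$ of $\pm\theta_0$ and an arbitrarily small $\tau<\min\Phi$ such that no design in $\mathcal S$ has a crossover in $\mathcal V$ for any spectrum within $\tau$ of $\Phi$.

Let $\varphi$ be smooth, odd, supported in $[-1,1]$ and nonnegative on $[0,1]$, with $\int_0^1\varphi(t)\,dt/t>\pi^2$. Such functions exist with arbitrarily small supremum. For small $\delta>0$, put $\theta_\delta=\theta_0-\sqrt\delta$ and define an even function $\Phi_\delta$ by

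$$r+\Phi_\delta(\theta)=(r+\Phi(\theta))\exp\left(2\varphi\left(\frac{\theta-\theta_\delta}{\delta}\right)\right),\qquad\theta\in[0,\pi].$$

Fix $\varphi$ small enough that $|\Phi_\delta-\Phi|\le\tau/2$.

Set $w=e^{i(\theta_\delta+\delta\xi)}$ with $\operatorname{Im}\xi>0$, and substitute $\theta=\theta_\delta+\delta t$ in (6). The mirror image of the perturbation contributes $O(\sqrt\delta)$. As $\delta\to0$, the perturbed function $\chi$ therefore converges, locally uniformly in $\xi$, to

$$(a\Delta)(e^{i\theta_0})\,e^{\mathcal G(\xi)}+b(e^{i\theta_0}),\qquad \mathcal G(\xi)=\frac1{\pi i}\int_{-1}^1\frac{\varphi(t)}{t-\xi}\,dt. \tag{18}$$

The two coefficients in (18) have equal modulus. They are nonzero because the design is stable. For $y>0$,

$$\mathcal G(iy)=\frac{2}{\pi i}\int_0^1\frac{t\varphi(t)}{t^2+y^2}\,dt$$

sweeps an imaginary interval of length greater than $2\pi$. Thus (18) is nonconstant and has a zero. By Hurwitz's theorem, the perturbed $\chi$ has a zero in $\mathbb D$ for small $\delta$.

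For a design in $\mathcal S$, follow the segment from $\Phi$ to $\Phi_\delta$. On $\mathcal V$, its function $\chi$ cannot vanish because there is no crossover. On the rest of $\mathbb T$, (6) shows that $\chi$ converges uniformly to its unperturbed value, since the perturbation is bounded and its support shrinks to $\pm\theta_0$. For small $\delta$, the winding number of $\chi$ therefore remains zero.

Approximate $\Phi_\delta$ in $C^1$ by a positive even trigonometric polynomial. Both conclusions persist, and the Fejér–Riesz theorem and Lemma 2 provide a plant with this spectrum. This proves the final claim.

Finally, assume (i). By the claim just proved, there is no crossover. The inequality in (ii) holds at $w=1$, and hence on all of $\mathbb T$. The winding number of $a$ then equals that of $\chi$, which is zero. ∎

## V. Discussion and Examples

The results above do not contradict the stability theorems of [1]. They limit what can be inferred about designs below the iteration bound. We consider three of the mechanisms of [1] in turn.

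### A. Raising the input penalty

Take $\bar N=2$, $\bar r=100$ and $\tau=0.01$, and attach the interval $[1,100]$ to each $\ell\le L$. Theorem 1 gives a stable plant with $4L+3$ states. For $r\le0.99$, every iteration count stabilizes it. For $r\in[1,100]$, no count up to $L$ does.

A still larger penalty may restore stability, since $\bar r$ is fixed before the plant is chosen. However, stability can be lost and regained any finite number of times along the way.

### B. Shortening the horizon

Corollary 1 gives a plant that needs one iteration at $N=\bar N$ and more than $L$ iterations at every horizon from $2$ to $\bar N-1$. It equally gives a plant for which, on $2\le N\le\bar N$, one iteration stabilizes exactly the prime horizons. In both cases the exact MPC law near the origin is the same LQR for every $N$.

### C. Adding iterations

Extra iterations can destabilize the loop even for moderate parameter values. Take $r=1/2$ and $\Phi(\theta)=|10+9e^{i\theta}|^6-1/2$, which Lemma 2 realizes with four states. Then $\Delta=(10+9w)^3$. For the PGM with $N=2$, we have $\eta^2=1-4/9.29^2$.

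For even $\ell$, substituting $w=(y-19)/(y+19)$ in (17) gives the cubic

$$(y+1)^3+k(y+19)^2,\qquad k=\frac{2000}{361}\,\frac{\eta^\ell}{1-\eta^\ell}.$$

By the Routh criterion, the design is stable if and only if $19k^2-122k+4>0$. Among even counts, it is stable for $\ell\le26$, unstable for $28\le\ell\le216$, and stable for $\ell\ge218$.

### D. Limitations

The plants of Theorem 1 have a deep notch and a relatively small penalty, so their LQR loops have small gain margins. When $\kappa$ is close to one, such a notch is unavoidable. In that case $d_0a$ is close to one and $b=O(\|E_\ell\|)$ for fixed $N$. By Theorem 2, instability then requires $\min_{\mathbb T}|\Delta|/d_0=O(\|E_\ell\|)$. The guidelines of [1] may therefore remain useful on typical problems.

All stability statements are local. Theorem 1 makes no claim for $N>\bar N$ or $r>\bar r$, nor for shifted warm starts or preconditioned solvers. The constants $6$ and $12$ are not claimed to be optimal.

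## VI. Conclusion

This paper showed that, for stable single-input plants and on bounded ranges of horizons $N\ge2$ and penalties, the local stability of gradient-based TDO can follow any finite pattern, up to an arbitrarily small tolerance in the penalty. The iteration bounds of [1] are tight to a constant factor in the worst case, but their trends need not be shared by the closed loop. A frequency-domain test identifies exactly the designs that withstand uniformly small changes of the cost spectrum. It remains open which patterns can occur over all horizons at once, and which natural classes of plants obey the guidelines.

## Appendix

### A. Proof of Lemma 2

Scale $p_1$ and $p_2$ so that $p_2(0)=1$. Choose a controllable pair $(A,B)$ of order $n$ with $\det(I-wA)=p_2(w)$. Change coordinates so that its controllability Gramian is $I$. Then $AA^T+BB^T=I$, and $\|B\|\le1$.

For $w\in\mathbb T$, let $R=(I-wA)^{-1}$ and $X=RB$. Then $XX^*=R+R^*-I$. Taking traces, with $\lambda_k$ the eigenvalues of $A$, gives

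$$\|X\|^2=\sum_{k=1}^n\frac{1-|\lambda_k|^2}{|1-w\lambda_k|^2}\le\frac{2n}{1-\operatorname{sr}(A)}.$$

Put $q=(1-\operatorname{sr}(A))\min\Phi/(4n)$. Then $|p_2|^2(\Phi-q\|X\|^2)$ is a positive even trigonometric polynomial of degree less than $n$. By the Fejér–Riesz theorem, it is the squared modulus of a real polynomial of degree less than $n$. By controllability, the entries of $p_2X$ form a basis for such polynomials. Hence $\Phi-q\|X\|^2=|c^TX|^2$ for some $c\in\mathbb R^n$, and $Q=cc^T+qI$ has the required spectrum.

The Riccati equation gives $Q\preceq P$. Also $P\preceq W$, since $x^TPx$ is the unconstrained minimum of $f(\cdot,x)$ and $x^TWx=f(0,x)$.

For the last inequality, consider the two-sided input with $u_{-k-1}=B^T(A^T)^kx$ and $u_k=0$ for $k\ge0$. It has energy $\|x\|^2$ and produces the state $x$ at time zero. Optimality of $P$ and Parseval's identity give

$$x^TWx\le\sum_{k\ge0}\|A^kx\|_Q^2\le(\max\Phi)\|x\|^2.\qquad∎$$

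### B. Proof of Lemma 3

Let $m(w)=\Gamma(w)\Gamma(1/w)$, and for $t\in[0,1]$ put

$$\phi_t=\frac{m-1}{1+t(m-1)}.$$

This function is rational of degree at most $2d$, invariant under $w\mapsto1/w$, and bounded by $2\delta$ on $\mathbb T$. It therefore has at most $d$ poles in $\mathbb D$.

We use the Hankel matrix argument of [16]. By Kronecker's theorem, the matrix of Fourier coefficients $(\hat\phi_t(j+k+1))_{j,k\ge0}$ has rank at most $d$. Its norm is at most $2\delta$, so its nuclear norm is at most $2d\delta$. The nuclear norm bounds the absolute sum of the diagonal, and also that of the first superdiagonal. Hence $\sum_{k\ge1}|\hat\phi_t(k)|\le4d\delta$.

On $\mathbb T$ we have $\log|\Gamma|^2=\int_0^1\phi_t\,dt$. Its Fourier coefficients $c_k$ thus satisfy $|c_0|\le2\delta$ and $\sum_{k\ge1}|c_k|\le4d\delta$. The claim follows from $\log\Gamma(w)=c_0/2+\sum_{k\ge1}c_kw^k$. ∎
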